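# CONTINUOUS APPROXIMATIONS OF THE EVOLUTIONARY PARETO LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Take $n$ i.i.d. observations whose Pareto index changes by $d_n$ at a threshold, with $d_n\to0$ and $nd_n^2\to\infty$. As a function of the threshold, the log-likelihood is a jump process which tends to a Brownian motion with drift. We replace it by an arbitrary continuous curve lying in a band whose width is $w$ jumps. For fixed $w\ge1$, convergence in the Hölder norm of order $\tau$ is possible if and only if $\tau<\frac12-\frac1{2\lfloor w\rfloor+2}$. When $nd_n^4$ is bounded away from zero, we find the order of the smallest error, over all curves and all couplings, in each norm $W^{s,p}$ with $1/p<s<1/2$. For $sp>\lfloor w\rfloor+1$ we also find its limit law. The same rates and laws hold for the uniform empirical process. Lévy's modulus of continuity requires a width of order $\log(1/|d_n|)$.

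**Keywords:** Change point; Likelihood process; Hölder norm; Strong approximation; Spacings; Pareto distribution

## 1. Introduction

Let $X_1,\dots,X_n$ be independent variables with distribution function $F$ given by

$$1-F(x)=\Big(\frac{x_0}{x}\Big)^{\alpha}\ \ (x_0\le x\le x_1),\qquad 1-F(x)=\Big(\frac{x_0}{x_1}\Big)^{\alpha}\Big(\frac{x_1}{x}\Big)^{\beta}\ \ (x>x_1).\tag{1}$$

Picard and Tribouley [16] studied this model when $d_n=\beta-\alpha$ tends to zero. They found that the likelihood process of $x_1$ converges, for the uniform topology, to the Brownian limit of change point problems (Deshayes and Picard [9]; see also Dachian [7]). Their proof goes through a stronger assertion: the linearly interpolated process is bounded in probability in every Hölder norm of order $\tau<1/2$. We ask in which norms, and how fast, the convergence can really take place.

The answer should not depend on a particular interpolation. We therefore allow any continuous curve whose error stays in a band of $w$ jumps, and any coupling with the Gaussian limit. The critical Hölder exponent turns out to be a step function of $w$, with values $1/4,1/3,3/8,\dots$ In particular the Hölder estimate of [16] fails for $\tau>1/4$, and no interpolation with the accuracy used there restores it for all $\tau<1/2$. Convergence in the uniform topology is not affected.

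The closest earlier result is due to Hamadouche [12]. He proved that the polygonal uniform empirical process converges in the Hölder norms of order less than $1/4$, and that $1/4$ is optimal. This is the first step of the staircase, for one curve and without a rate. Coutin and Decreusefond obtained upper bounds on rates in fractional spaces, for smooth functionals of the Poisson process [4] and for random walks [5]. In the uniform norm, the best coupling error is known to be logarithmic (Komlós, Major and Tusnády [13], Bártfai [1]). In the Hölder norms, and in a range of Sobolev norms, we obtain the exact limit law of the best error.

The obstruction comes from clusters of $\lfloor w\rfloor+1$ very close observations. Testing an approximation on extreme increments is the idea of [1]. Limit laws for small spacings and for sums of inverse spacings go back to Cressie [6] and Darling [8], and Fréchet limits of Hölder norms were found for heavy-tailed walks by Mikosch and Račkauskas [15]. Our task is to compute the least cost of a cluster and to build a curve whose other costs are negligible.

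## 2. Approximation of the likelihood ratio process

Fix $0<x_0<x_1$, and assume that $\alpha_n,\beta_n\to\alpha^*>0$ and $nd_n^2\to\infty$. Put $\varepsilon=\log(\alpha_n/\beta_n)$ and $\lambda=\varepsilon^{-2}\sim(\alpha^*/d_n)^2$. We index the candidate thresholds by

$$F(x_1(t))=F(x_1)+\lambda t/n,\qquad 0\le t\le1.$$

Thus $x_1(t)-x_1$ is asymptotically proportional to $t/(nd_n^2)$, as in [16]. Let $L_n(t)$ be the log-likelihood ratio of $x_1(t)$ to $x_1$, the other parameters being kept at their true values.

The variables $V_i=n(F(X_i)-F(x_1))\bmod n$ are independent and uniform on $[0,n)$. Set

$$N(x)=\#\{i:V_i\le x\},\qquad S_n(t)=\lambda^{-1/2}\big(N(\lambda t)-\lambda t\big).$$

We check in Section 4.5 that

$$L_n(t)=\operatorname{sgn}(\varepsilon)S_n(t)-\frac t2+A_n(t),\qquad \operatorname{Lip}(A_n)=O_P\Big(|d_n|+\frac1{|d_n|\sqrt n}\Big).\tag{2}$$

We study $S_n$ for an arbitrary sequence $\lambda\to\infty$ with $\lambda\le n$. The choice $\lambda=n$ gives the uniform empirical process. Let $B_n$ be the continuous centered Gaussian process with the covariance of $S_n$, namely $t\wedge u-\lambda tu/n$. We write $W$ for a standard Brownian motion.

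A *$w$-approximation* of $S_n$ is a continuous function $g$ on $[0,1]$ such that

$$\sup(g-S_n)-\inf(g-S_n)\le w\lambda^{-1/2}.$$

The same definition applies to $L_n$. The jumps have size $\lambda^{-1/2}$, so we take $w\ge1$. Linear interpolation of $S_n$ between consecutive observations has $w=1$. Throughout,

$$m=\lfloor w\rfloor,\qquad k=m+1.$$

For $2<p\le\infty$ and $1/p<s<1/2$, put $\sigma=s-1/p$ and

$$[f]_{s,p}=\Big(\iint\frac{|f(t)-f(u)|^p}{|t-u|^{1+sp}}\,dt\,du\Big)^{1/p},\qquad [f]_{s,\infty}=\sup_{t\ne u}\frac{|f(t)-f(u)|}{|t-u|^s}.$$

The inequality of Garsia, Rodemich and Rumsey [11] states that, for continuous $f$ on any interval,

$$[f]_{\sigma,\infty}\le C[f]_{s,p},\tag{3}$$

with $C$ depending only on $s$ and $p$. A *profile* is a continuous function on $\mathbb R$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $C_{s,p}$ be the infimum over profiles of $[\psi]_{s,p}$, computed on $\mathbb R$. It is finite, it is positive by (3), and $C_{s,\infty}=1$. Finally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$.

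**THEOREM 1.** – *Let $\lambda\to\infty$ with $\lambda\le n$. Fix $w\ge1$ and $1/p<s<1/2$. Given a coupling of the sample with $B_n$, let $E_n$ be the infimum of $[g-B_n]_{s,p}$ over all $w$-approximations $g$ of $S_n$.*

*(a) If $sp>k$, which includes $p=\infty$, put*

$$r_n=\lambda^{\sigma k/m-1/2},\qquad Z=(k-w)\,C_{s,p}\,\big\|\big((m!\,\Gamma_i)^{-\sigma/m}\big)_{i\ge1}\big\|_{\ell^p}.$$

*For every coupling and every $z$, $\liminf\mathbb P(E_n>zr_n)\ge\mathbb P(Z>z)$. There is a coupling for which $E_n/r_n$ converges in law to $Z$.*

*(b) If $sp=k$, the same statements hold with*

$$r_n=\lambda^{s-1/2}(\log\lambda)^{1/p},\qquad Z=(k-w)\,C_{s,p}\,(m!)^{-1/p}.$$

*(c) If $sp<k$, put $r_n=\lambda^{s-1/2}$. There is $c>0$ such that $\mathbb P(E_n\ge cr_n)\to1$ for every coupling. There is a coupling for which $E_n=O_P(r_n)$.*

*One coupling serves for all $s,p,w$.*

In (a), $Z$ has a Fréchet law when $p=\infty$. Otherwise $Z^p$ is positive stable with index $m/(sp-1)$.

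**COROLLARY 1.** – *In model (1), let $\alpha_n,\beta_n\to\alpha^*>0$ and $nd_n^2\to\infty$. Fix $w\ge1$ and $1/p<s<1/2$, and put $\Lambda(t)=W(t)-t/2$.*

*(i) There are $w$-approximations of $L_n$, vanishing at $0$, which converge in law to $\Lambda$ for the norm $[\cdot]_{s,p}$, if and only if*

$$s-\frac1p<\frac12-\frac1{2k}.\tag{4}$$

*Under the strict reverse inequality, the least norm of a $w$-approximation tends to infinity in probability.*

*(ii) If moreover $\liminf nd_n^4>0$, Theorem 1 holds with $(L_n,\Lambda)$ in place of $(S_n,B_n)$.*

For example, under (ii) with $w=1$, the least Hölder error of order $\tau$, divided by $|\varepsilon|^{1-4\tau}$, converges in law to $\Gamma_1^{-\tau}$.

*Remark.* – Section 4.3 of [16] considers a centered process $d_nW_n$ and its interpolation. Inequality (11) there uses that the two differ by at most $C|d_n|$. Inequality (4) there asserts that the Hölder norms of the interpolation are bounded in probability for all $\tau<1/2$. No continuous process has both properties, as we verify in Section 4.5.

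## 3. Brownian regularity

The paths of $W$ have smoothness exactly $1/2$ in every $L^p$, $p<\infty$. More precisely, the seminorm of the Besov space $B^{1/2}_{p,\infty}$,

$$|f|_p=\sup_{0<h<1}h^{-1/2}\Big(\int_0^{1-h}|f(t+h)-f(t)|^p\,dt\Big)^{1/p},$$

is almost surely finite at $W$ (see [3]). A band of fixed width preserves this property up to an even integer.

**THEOREM 2.** – *Let $\lambda\to\infty$ with $\lambda\le n$, and fix $w\ge1$ and $1\le p<\infty$. There are $w$-approximations $g_n$ of $S_n$ with $|g_n|_p=O_P(1)$ if and only if $p\le2k$.*

To reach Lévy's modulus, the band must grow. Put $\rho(h)=\sqrt{h\log(e/h)}$ and $[f]_\rho=\sup_{t\ne u}|f(t)-f(u)|/\rho(|t-u|)$. Define

$$\chi(\mu)=\inf_{a>0}\frac{1+\mu(e^a-1-a)}a,\qquad \kappa(c)=\sup_{\mu>0}\frac{\chi(\mu)-c}{\sqrt\mu}.$$

**THEOREM 3.** – *Let $\lambda\to\infty$, $\lambda/n\to0$ and $w_n/\log\lambda\to c\in(0,\infty)$. The minimum $H_n$ of $[g]_\rho$ over the $w_n$-approximations of $S_n$ converges in law to $\max([W]_\rho,\kappa(c))$. We have $\kappa(c)=\sqrt2$ for $c\ge1/3$, $\sqrt2<\kappa(c)<\infty$ for $c<1/3$, and $\kappa(c)\to\infty$ as $c\to0$.*

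By Lévy's theorem $[W]_\rho\ge\sqrt2$, so the limit is $[W]_\rho$ when $c\ge1/3$. By monotonicity, for an arbitrary sequence $w_n\ge1$, we have $H_n=O_P(1)$ if and only if $\liminf w_n/\log\lambda>0$. In view of (2), this criterion and Theorem 2 also hold for $L_n$. Table 1 lists the first values.

**Table 1**

| $\lfloor w\rfloor$ | Hölder convergence | Least Hölder error, if $\liminf nd_n^4>0$ | Bounded in $B^{1/2}_{p,\infty}$ |
|---|---|---|---|
| 1 | $\tau<1/4$ | $\lvert d_n\rvert^{1-4\tau}$ | $p\le4$ |
| 2 | $\tau<1/3$ | $\lvert d_n\rvert^{1-3\tau}$ | $p\le6$ |
| 3 | $\tau<3/8$ | $\lvert d_n\rvert^{1-8\tau/3}$ | $p\le8$ |

## 4. Proofs

### 4.1. Proof of Theorem 1

We change scale, so that the points have unit intensity and the jumps have unit size. On $[0,\lambda]$, put $B(x)=x+\sqrt\lambda B_n(x/\lambda)$ and write $[f]$ for $[f]_{s,p}$. Call $G$ *admissible* if it is continuous and $G-N$ has oscillation at most $w$. Then

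$$E_n=\lambda^{\sigma-1/2}e_n,\qquad e_n=\inf_{G\text{ admissible}}[G-B],\qquad r_n=\lambda^{\sigma-1/2}a_n,$$

where $a_n$ equals $\lambda^{\sigma/m}$, $(\lambda\log\lambda)^{1/p}$ and $\lambda^{1/p}$ in cases (a), (b) and (c) respectively.

Let $[f]_\le$ and $[f]_>$ denote the seminorm restricted to pairs at distance at most $1$ and more than $1$. Since $s<1/2$, taking expectations gives

$$[B]_\le=O_P(\lambda^{1/p}),\qquad p<\infty.\tag{5}$$

When $p=\infty$, choose a finite $r$ with $s+1/r<1/2$ and $sr>m$. The *companion pair* $(s+1/r,r)$ is in case (a), with the same $\sigma$ and the same $a_n$. Applying (3) on intervals of length at most $1$, we see that $[B]_\le=o_P(a_n)$ whenever $sp\ge k$, including $p=\infty$.

Case (c) is contained in Propositions 2 and 3 below. Suppose that $sp\ge k$. Section 4.2 defines a statistic $Y_n$ such that $(k-w)C_{s,p}Y_n/a_n$ converges in law to $Z$ (Proposition 1). Section 4.3 shows that, for every coupling,

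$$e_n\ge(k-w)C_{s,p}Y_n-o_P(a_n).\tag{6}$$

For each Lipschitz profile $\psi$ with values in $[0,1]$, Section 4.4 constructs a curve $G_m$ with $0\le G_m-N\le m$. Under a suitable coupling it satisfies

$$[G_m-B]\le[\psi]_{s,p}Y_n+o_P(a_n).\tag{7}$$

Take $G=(k-w)G_m+(w-m)G_{m+1}$. This is a convex combination, and

$$0\le G-N\le(k-w)m+(w-m)(m+1)=w.$$

Replacing $m$ by $m+1$ replaces $a_n$ by a sequence of smaller order. Propositions 1 and 3 therefore give $[G_{m+1}-B]=o_P(a_n)$, and so $e_n\le(k-w)[\psi]_{s,p}Y_n+o_P(a_n)$.

It remains to see that $[\psi]_{s,p}$ can be arbitrarily close to $C_{s,p}$. Start from any profile, truncate its values to $[0,1]$, and convolve with a smooth density supported in $[0,\delta]$. Neither operation increases the seminorm. Rescaling $[0,1+\delta]$ to $[0,1]$ multiplies it by $(1+\delta)^\sigma$. Hence (6) is an equality, up to $o_P(a_n)$, for this coupling. ∎

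### 4.2. Clusters of observations

Extend the sample $(V_i)$ with period $n$, and enumerate the points as $\cdots<T_0\le0<T_1<\cdots$. The *cluster* $i$ consists of the $k$ points $T_{i-m},\dots,T_i$. Its width is $D_i=T_i-T_{i-m}$.

Put $\eta=1/\log\log\lambda$. When $sp\ge k$, we have $\eta^{-b}\lambda^{1/p}=o(a_n)$ for every fixed $b$. Let $\mathcal I$ be the set of $i$ such that

- $D_i\le\eta^2$;
- the interval $[T_{i-m}-2\eta,T_i+2\eta]$ lies in $[0,\lambda]$ and contains no point outside the cluster.

Distinct clusters of $\mathcal I$ share no point and are more than $2\eta$ apart. We set

$$Y_n=\big\|(D_i^{-\sigma})_{i\in\mathcal I}\big\|_{\ell^p}.$$

We shall use the following way of counting. Consider a sum over the tuples of points $y_0<\dots<y_m$ of width $x=y_m-y_0\le1$. Its expectation is obtained by integrating over the tuple, with density $n(n-1)\cdots(n-m)/n^k\le1$, the other $n-k$ observations remaining independent and uniform. Integrating out the interior points leaves the measure

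$$\frac{x^{m-1}}{(m-1)!}\,dy_0\,dx.\tag{8}$$

In particular, for fixed $\delta>0$ and large $n$,

$$\mathbb P\big(\text{some }k\text{ points of }[-1,\lambda+1]\text{ have width}\le\delta\lambda^{-1/m}\big)\le C\delta^m.\tag{9}$$

**PROPOSITION 1.** – *If $sp\ge k$, then $(k-w)C_{s,p}Y_n/a_n$ converges in law to $Z$.*

*Proof of Proposition 1.* – For fixed $j$, the $j$th factorial moment measure of $\{D_i:i\in\mathcal I\}$ has density

$$(1+o(1))\prod_{l=1}^j\frac{\lambda z_l^{m-1}}{(m-1)!},\tag{10}$$

uniformly on $(0,\eta^2]^j$. Indeed, $j$ distinct clusters of $\mathcal I$ use $jk$ distinct observations, and $n(n-1)\cdots(n-jk+1)/n^{jk}\to1$. Their left ends range over a set of volume $(1+o(1))\lambda^j$. The other observations must avoid a set of length at most $5j\eta$, which has probability at least $1-5j\eta$.

By the method of moments, the points $\lambda D_i^m/m!$, $i\in\mathcal I$, converge to a unit Poisson process on $[0,\infty)$. This settles $p=\infty$. If $k<sp<\infty$, then $\sigma p>m$, and (10) gives

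$$\mathbb E\sum_{i\in\mathcal I}D_i^{-\sigma p}1_{\{D_i>A\lambda^{-1/m}\}}\le CA^{m-\sigma p}a_n^p.$$

Letting $n\to\infty$ and then $A\to\infty$ proves the result.

If $sp=k$, then $Y_n^p=\sum_{\mathcal I}D_i^{-m}$. By the Poisson limit, the terms with $D_i\le\lambda^{-1/m}$ add up to $O_P(\lambda)$. By (10), the sum of the other terms has mean

$$(1+o(1))\frac\lambda{(m-1)!}\int_{\lambda^{-1/m}}^{\eta^2}\frac{dx}x\sim\frac{\lambda\log\lambda}{m!}.$$

Its second moment is $1+o(1)$ times the square of the mean, plus a diagonal term $O(\lambda^2)$. Chebyshev's inequality concludes. ∎

### 4.3. The lower bound

**PROPOSITION 2.** – *For every coupling, (6) holds if $sp\ge k$. If $sp<k$, then $\mathbb P(e_n\ge c\lambda^{1/p})\to1$ for some $c>0$ which does not depend on the coupling.*

*Proof of Proposition 2.* – Let $G$ be admissible, say $b\le G-N\le b+w$.

Suppose that $sp\ge k$. The intervals $U_i=[T_{i-m}-\eta,T_i+\eta]$, $i\in\mathcal I$, are disjoint and have length at most $1$ for large $n$. Let $\nu$ be the value of $N$ just before the cluster $i$. Within $U_i$ we have

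$$G\le\nu+b+w\ \text{ up to }T_{i-m},\qquad G\ge\nu+b+k\ \text{ from }T_i\text{ on}.$$

Truncate $(G-\nu-b-w)/(k-w)$ to $[0,1]$, and map $[T_{i-m},T_i]$ affinely onto $[0,1]$. We obtain the restriction of a profile to $[-M,M+1]$, where $M=\eta/D_i\ge1/\eta$.

For $p<\infty$, the pairs outside $[-M,M+1]^2$ contribute to the $p$th power of the seminorm of this profile at most

$$4\int_{-\infty}^{-M}\int_0^\infty(y-x)^{-1-sp}\,dy\,dx\le C\eta^{\sigma p}.$$

For $p=\infty$, the pair $(0,1)$ already gives $C_{s,\infty}=1$. Thus the seminorm of $G$ on $U_i$ is at least $(k-w)(C_{s,p}-o(1))D_i^{-\sigma}$, uniformly in $G$ and $i$. Collecting the intervals,

$$[G]_\le\ge(k-w)(C_{s,p}-o(1))Y_n.\tag{11}$$

Since $[G-B]\ge[G]_\le-[B]_\le$, we obtain (6).

Suppose now that $sp<k$. Every increment $G(x+h)-G(x)$ with $h>0$ is at least $-w$. Hence $e_n^p$ is at least the area of

$$\{(x,h)\in[0,\lambda-1]\times(0,1]:B(x+h)-B(x)\le-w-1\}.$$

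The process $B$ has the law of $x+W(x)-xW(n)/n$. On the event $|W(n)|\le n$, the set contains all $(x,h)$ of the rectangle with $W(x+h)-W(x)\le-w-3$. By the ergodic theorem, their area divided by $\lambda$ tends to a positive constant. ∎

### 4.4. Construction of the curves

Let $\psi$ be a Lipschitz profile with values in $[0,1]$. We spread the jump at $T_i$ over the $m$ preceding spacings:

$$\psi_i(x)=\psi\Big(\frac{x-T_{i-m}}{D_i}\Big),\qquad G_m=\sum_{i\ge1}\psi_i\quad\text{on }[0,\lambda].$$

We call the $\psi_i$ *ramps*, and discard those which vanish on $[0,\lambda]$. Each $x$ lies in at most $m$ intervals $(T_{i-m},T_i)$, so $0\le G_m-N\le m$.

We use the dyadic coupling of [13], in the following form. The proof is in Section 4.4.3.

**LEMMA 1.** – *There is a coupling such that, for all $1\le r<\infty$ and $x,y\in[0,\lambda]$,*

$$\|(N-B)(y)-(N-B)(x)\|_{L^r(\mathbb P)}\le C_r\log(2+|y-x|).$$

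Integrating, we get for $p<\infty$ and any $G$ with $|G-N|\le m+1$,

$$[G-B]_>\le C\lambda^{1/p}+[N-B]_>=O_P(\lambda^{1/p}).\tag{12}$$

**PROPOSITION 3.** – *Under the coupling of Lemma 1, $[G_m-B]=O_P(a_n)$ if $sp<k$, and (7) holds if $sp\ge k$.*

*Proof of Proposition 3.* – Let $K_i$ be the number of points within distance $3$ of $T_i$. If a ramp $\psi_i$ of width at most $1$ varies on an interval of length at most $1$, then at most $K_i$ such ramps vary there. By Hölder's inequality, for $p<\infty$ and any set $\mathcal J$ of ramps of width at most $1$,

$$\Big[\sum_{i\in\mathcal J}\psi_i\Big]_\le^p\le[\psi]_{s,p}^p\sum_{i\in\mathcal J}K_i^{p-1}D_i^{-\sigma p}.\tag{13}$$

When the expectation of such a sum is bounded by means of (8), $K_i-k$ becomes a binomial variable with bounded mean. All its moments are therefore bounded.

#### 4.4.1. First case: $sp<k$

The ramps of width greater than $1$ have a sum whose Lipschitz constant is at most $m\operatorname{Lip}(\psi)$. They contribute $O(\lambda^{1/p})$ to $[G_m]_\le$. For the others, the expectation of (13) is at most

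$$C\lambda\int_0^1x^{m-1-\sigma p}\,dx=O(\lambda),$$

because $\sigma p<m$. Together with (5) and (12), this proves the claim.

#### 4.4.2. Second case: $sp\ge k$

For $i\in\mathcal I$, replace $\psi_i$ by the wider ramp $\psi_i^\circ(x)=\psi((x-T_{i-m})/\eta)$, and call $G^\circ$ the resulting curve. Then

$$G_m=G^\circ+\sum_{i\in\mathcal I}\varphi_i,\qquad \varphi_i=\psi_i-\psi_i^\circ.$$

The function $\varphi_i$ is bounded by $1$ and supported in $[T_{i-m},T_{i-m}+\eta]$. These supports are more than $\eta$ apart. Since $D_i\le\eta^2$, we have $[\varphi_i]\le(1+\eta^\sigma)[\psi]_{s,p}D_i^{-\sigma}$. A pair at distance at most $\eta$ meets at most one support. Treating the other pairs by the uniform bound, we find

$$\Big[\sum_{i\in\mathcal I}\varphi_i\Big]\le(1+\eta^\sigma)[\psi]_{s,p}Y_n+C\eta^{-s}\lambda^{1/p}=[\psi]_{s,p}Y_n+o_P(a_n).$$

It remains to prove that $[G^\circ-B]=o_P(a_n)$. By (3) and the companion pair, we may assume $p<\infty$. By (5) and (12), it suffices to bound $[G^\circ]_\le$.

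The ramps of width greater than $\eta^2$, together with the $\psi_i^\circ$, have a sum with Lipschitz constant $O(\eta^{-2})$. They contribute $O(\eta^{-2}\lambda^{1/p})=o(a_n)$.

Let $\mathcal J$ index the remaining ramps, for which $D_i\le\eta^2$ and $i\notin\mathcal I$. Such a cluster either lies within $3\eta$ of an endpoint of $[0,\lambda]$, or has a further point in an interval of length at most $5\eta$ around it. Given the tuple, a union bound over this further point shows that the expectation of $K_i^{p-1}$ on the latter event is $O(\eta)$. By (8), for fixed $\delta>0$,

$$\mathbb E\sum_{i\in\mathcal J}K_i^{p-1}D_i^{-\sigma p}1_{\{D_i>\delta\lambda^{-1/m}\}}\le C\lambda\eta\int_{\delta\lambda^{-1/m}}^1x^{m-1-\sigma p}\,dx\le C_\delta\,\eta\,a_n^p.$$

By (9), the indicator can be removed outside an event of probability at most $C\delta^m$. Since $\eta\to0$ and $\delta$ is arbitrary, (13) is $o_P(a_n^p)$. ∎

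#### 4.4.3. Proof of Lemma 1

For a dyadic subinterval $I$ of $[0,n]$, let $I^-$ and $I^+$ be its left and right halves. Let $\Delta_I$ be the Schauder tent of height $1$ on $I$. With independent standard normal variables $\xi_I$, put

$$B(x)=x+\frac12\sum_I\sqrt{|I|}\,\xi_I\Delta_I(x).$$

Starting from $N_{[0,n]}=n$, define $N_{I^-}$ as the quantile transform of $\xi_I$ to the binomial law $(N_I,1/2)$, and set $N_{I^+}=N_I-N_{I^-}$. These are the counts of a uniform sample. Tusnády's inequality (see [2]) states that

$$\big|N_{I^-}-N_{I^+}-\sqrt{N_I}\,\xi_I\big|\le2+\xi_I^2/4.$$

For $|I|\ge1$, the variable $|\sqrt{N_I}-\sqrt{|I|}|\le|N_I-|I||/\sqrt{|I|}$ has bounded moments of every order. So does $\zeta_I=N_{I^-}-N_{I^+}-\sqrt{|I|}\,\xi_I$.

The sum $\frac12\sum_{|I|\ge1}\zeta_I\Delta_I$ interpolates $N-B$ linearly on a grid of mesh less than $1$. At any fixed point, it differs from $N-B$ by a variable with bounded moments. Finally, at each level at most two tents take different values at $x$ and $y$, and the difference is at most $\min(1,2|y-x|/|I|)$. Minkowski's inequality and summation over the levels give the lemma. ∎

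### 4.5. Expansion of the likelihood and proof of Corollary 1

Put $h(t)=\log(x_1(t)/x_1)$ and $q=1-F(x_1)$. From (1),

$$L_n(t)=\varepsilon N(\lambda t)+d_n\sum_{i=1}^n\min\big(\log_+(X_i/x_1),h(t)\big),\qquad h'(t)=\frac\lambda{\beta_n(nq-\lambda t)}.$$

The number of observations above $x_1(t)$ is $nq-\lambda t+O_P(\sqrt n)$, uniformly in $t$. The derivative of the second term of $L_n$ is therefore $\lambda d_n/\beta_n+O_P(\lambda|d_n|/\sqrt n)$. Since

$$\lambda d_n/\beta_n=\lambda(1-e^\varepsilon)=-\lambda\varepsilon-\tfrac12+O(|\varepsilon|),$$

we obtain (2).

We may write $\operatorname{sgn}(\varepsilon)B_n(t)=W(t)-\theta tW(1)$ with $\theta=1-\sqrt{1-\lambda/n}\le\lambda/n$, and this relation is invertible. Thus the approximation problems for $(L_n,\Lambda)$ and $(S_n,B_n)$ differ by a sign and by a function with Lipschitz constant $o_P(1)$. If $\liminf nd_n^4>0$, this constant is $O_P(\lambda^{-1/2})=o_P(r_n)$. This proves (ii).

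Condition (4) is equivalent to $r_n\to0$; it holds automatically in cases (b) and (c). The curves $G_m$ then give the convergence in (i).

For the converse, put

$$\Omega_\delta(f)=\sup_{0<|t-u|\le\delta}\frac{|f(t)-f(u)|}{|t-u|^\sigma}.$$

Apply (11) and Proposition 1 to the pair $(\sigma,\infty)$. Every $w$-approximation $g$ of $S_n$ or of $L_n$ satisfies

$$\Omega_{1/\lambda}(g)\ge\lambda^{\sigma k/m-1/2}Z_n,\tag{14}$$

where $Z_n$ does not depend on $g$ and converges in law to a strictly positive variable. If (4) fails, the power of $\lambda$ is nonnegative. By (3), $\Omega_\delta$ is continuous for $[\cdot]_{s,p}$. Since $\Omega_\delta(\Lambda)\to0$ almost surely as $\delta\to0$, convergence in law to $\Lambda$ is impossible. If the power is positive, (3) and (14) show that the norms tend to infinity. ∎

*Proof of the Remark.* – On a fixed time interval, the process $d_nW_n$ of [16] jumps at the observations, whose expected number is of order $d_n^{-2}$. Its jumps have one sign and size $(1+o(1))|d_n|/\alpha^*$, and its slope between jumps is $O(1/|d_n|)$. Its time scale differs from ours by a uniformly bi-Lipschitz map. By Proposition 1, for each $k\ge2$, some $k$ consecutive jumps occur within a time $O_P(|d_n|^{2k/(k-1)})$.

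A continuous process at distance at most $C|d_n|$ moves by at least $(k/\alpha^*-2C-o_P(1))|d_n|$ during that time. If $k>2C\alpha^*$, its Hölder norm tends to infinity for every $\tau>\frac12-\frac1{2k}$. An interpolation through the values at the jump times moves by about one jump in a time $O_P(d_n^4)$, so its norm tends to infinity for every $\tau>1/4$. ∎

### 4.6. Proof of Theorem 2

For $p>2$, the Besov embedding theorem gives $[f]_{1/2-1/p,\infty}\le C|f|_p$ for continuous $f$. If $p>2k$, then (14) with $\sigma=1/2-1/p$ shows that $|g_n|_p\to\infty$ in probability.

For the converse it suffices to take $p=2k$. We use $G_m$ and the coupling of Lemma 1. Put $G(x)=G_m(x)-x$ and $\nabla_hG=G(\cdot+h)-G$. We must show that

$$\sup_{0<h<\lambda}h^{-1/2}\|\nabla_hG\|_{L^p[0,\lambda-h]}=O_P(\lambda^{1/p}).$$

By binary expansion of $h$, we need only consider $h=2^j$, $j\in\mathbb Z$. For $j\ge0$, Lemma 1 gives

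$$\sum_{j\ge0}2^{-j/2}\,\mathbb E\|\nabla_{2^j}(G_m-B)\|_p\le C\lambda^{1/p},$$

and $|B_n|_p=O_P(1)$ by [3]. This settles these scales.

For $h<1$, the drift and the ramps of width greater than $1$ form a function with bounded Lipschitz constant, which satisfies the required bound. As in (13), the other ramps satisfy

$$\Big\|\nabla_h\sum_{D_i\le1}\psi_i\Big\|_p^p\le Ch\sum_{D_i\le1}K_i^{p-1}\min(1,h/D_i)^{p-1}.\tag{15}$$

For $x\le1$, let $Q(x)$ be the sum of $K^{p-1}$ over all sets of $k$ points of $[-1,\lambda+1]$ with width at most $x$. Here $K$ is the number of points within distance $3$ of the largest point of the set. By (8), $\mathbb EQ(x)\le C\lambda x^m$.

Removing $V_1$ changes $Q(x)$ only if, modulo $n$, $V_1$ lies within distance $4$ of $[0,\lambda]$ and such a set lies within distance $5$ of $V_1$. The change is at most $C\bar K^{k+p}$, where $\bar K$ counts the points within distance $5$ of $V_1$. Summing over the possible sets, whether or not they contain $V_1$, bounds the mean square of the change by $C(\lambda/n)x^m$. The Efron–Stein inequality then gives $\operatorname{Var}Q(x)\le C\lambda x^m$.

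By Chebyshev's inequality, the probability that $Q(x)>(C+A)\lambda x^m$ for some dyadic $x\in[\delta\lambda^{-1/m},1]$ is $O(A^{-2}\delta^{-m})$. Smaller $x$ are handled by (9). Since $Q$ is monotone,

$$Q^*=\sup_{0<x\le1}\frac{Q(x)}{\lambda x^m}=O_P(1).$$

As $p-1>m$, the right side of (15) is at most

$$Ch\sum_{l\ge0}2^{-l(p-1)}Q^*\lambda(2^lh)^m\le CQ^*\lambda h^k=CQ^*\lambda h^{p/2},$$

for all $h<1$ simultaneously. ∎

### 4.7. Proof of Theorem 3

We first observe that

$$H_n=\sup_{t\ne u}\frac{\big(|S_n(t)-S_n(u)|-w_n\lambda^{-1/2}\big)_+}{\rho(|t-u|)}.\tag{16}$$

The right side, say $H$, is clearly a lower bound. As $\rho$ is increasing and concave, it is attained by McShane's function [14]

$$g(t)=\inf_u\big\{S_n(u)+w_n\lambda^{-1/2}+H\rho(|t-u|)\big\},$$

which lies between $S_n$ and $S_n+w_n\lambda^{-1/2}$.

Since $\lambda/n\to0$, the restriction of $N$ to $[0,\lambda]$ is at total variation distance $o(1)$ from a unit Poisson process. We may assume that it is one. Put $\ell=\log\lambda$. By [13], there is a coupling with $\|S_n-W\|_\infty=O_P(\ell/\sqrt\lambda)$. Moreover $\rho(\ell^2/\lambda)\sim\ell^{3/2}/\sqrt\lambda$. Hence the supremum in (16) over $|t-u|>\ell^2/\lambda$ converges in law to $[W]_\rho$.

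We show that the supremum over the other pairs tends to $\kappa(c)$ in probability. The function $\chi$ is increasing and concave, with $\chi(0+)=0$. We have $e^a-1-a\ge a^2/2+a^3/6$ for $a>0$, and $e^a-1-a\le a^2/(2-2a/3)$ for $0<a<3$. These inequalities give

$$\chi(\mu)\le\sqrt{2\mu}+\frac13,\qquad \lim_{\mu\to\infty}\big(\chi(\mu)-\sqrt{2\mu}\big)=\frac13,\qquad \lim_{\mu\to0}\frac{\chi(\mu)}{\sqrt\mu}=\infty.\tag{17}$$

The stated properties of $\kappa$ follow.

Put $R(x)=N(x)-x$ and $\ell'=\ell+3\log\ell$. By Chernoff's bound, for $x<y$,

$$\mathbb P\big(|R(y)-R(x)|>\ell'\chi((y-x)/\ell')\big)\le2e^{-\ell'}.$$

Apply this to the $O(\lambda\ell^2)$ pairs of integers at distance at most $\ell^2+2$, and use the monotonicity of $N$. With probability tending to one, all real pairs with $y-x=\mu\ell\le\ell^2$ satisfy

$$|R(y)-R(x)|\le\ell'\big(\chi(\mu)+\chi(2/\ell)\big)+2.$$

The corresponding ratio in (16) is thus at most

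$$(1+o(1))\,\frac{\big((1+o(1))\chi(\mu)-c+o(1)\big)_+}{\sqrt\mu},$$

uniformly in $\mu$. For large $n$ this vanishes when $\mu$ is below some $\mu_0>0$. For $\mu\ge\mu_0$, it is at most $\kappa(c)+o(1)$ by (17).

Conversely, for fixed $\mu$, the Erdős–Rényi law [10] states that

$$\ell^{-1}\max_{0\le x\le\lambda-\mu\ell}\big(R(x+\mu\ell)-R(x)\big)\to\chi(\mu)$$

in probability. The supremum is therefore at least $(\chi(\mu)-c)/\sqrt\mu-o_P(1)$. Optimizing over $\mu$ completes the proof. ∎

## REFERENCES

[1] P. Bártfai, Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation, Studia Sci. Math. Hungar. 1 (1966) 161–168.

[2] J. Bretagnolle, P. Massart, Hungarian constructions from the nonasymptotic viewpoint, Ann. Probab. 17 (1989) 239–256.

[3] Z. Ciesielski, G. Kerkyacharian, B. Roynette, Quelques espaces fonctionnels associés à des processus gaussiens, Studia Math. 107 (1993) 171–204.

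[4] L. Coutin, L. Decreusefond, Stein's method for Brownian approximations, arXiv:1207.3517.

[5] L. Coutin, L. Decreusefond, Donsker's theorem in Wasserstein-1 distance, arXiv:1904.07045.

[6] N. Cressie, The minimum of higher order gaps, Austral. J. Statist. 19 (1977) 132–143.

[7] S. Dachian, On limiting likelihood ratio processes of some change-point type statistical models, arXiv:0907.0440.

[8] D.A. Darling, On a class of problems related to the random division of an interval, Ann. Math. Statist. 24 (1953) 239–253.

[9] J. Deshayes, D. Picard, Lois asymptotiques des tests et estimateurs de rupture dans un modèle statistique classique, Ann. Inst. H. Poincaré Probab. Statist. 20 (1984) 309–327.

[10] P. Erdős, A. Rényi, On a new law of large numbers, J. Analyse Math. 23 (1970) 103–111.

[11] A.M. Garsia, E. Rodemich, H. Rumsey, A real variable lemma and the continuity of paths of some Gaussian processes, Indiana Univ. Math. J. 20 (1970) 565–578.

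[12] D. Hamadouche, Weak convergence of smoothed empirical process in Hölder spaces, Statist. Probab. Lett. 36 (1998) 393–400.

[13] J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, Z. Wahrsch. Verw. Gebiete 32 (1975) 111–131.

[14] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[15] T. Mikosch, A. Račkauskas, The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution, Bernoulli 16 (2010) 1016–1038.

[16] D. Picard, K. Tribouley, Evolutionary Pareto distributions, Ann. Inst. H. Poincaré Probab. Statist. 38 (2002) 1023–1037.
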